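\documentclass[12pt]{article}
\usepackage{fullpage,times,booktabs,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\intX}{\mathrm{int}(\mathcal{X})}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\Dm}{\Delta_{\min}}

\title{A Short Proof of Best-of-Three-Worlds and\\Variance-Adaptive Regret Bounds for Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the regret bounds of Ito and Takemura (2023) for linear bandits. These bounds hold simultaneously in adversarial, stochastic and corrupted environments, and they adapt to small loss, variation, path-length and noise variance. The proof applies to their algorithm as it stands, with any self-concordant barrier. Adding a constant to the barrier turns the whole analysis of follow-the-regularized-leader into one induction without error terms. Their scaled-up sampling is then handled by a symmetry and Markov's inequality. The same argument covers a simpler rule: round two opposite exploration points to actions, and ignore the feedback if the two actions agree. Separately, we correct the additive term of their first-order bound and prove that no algorithm attains the term originally stated.
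\end{abstract}

\section{Introduction}
This paper is about the analysis of adaptive linear bandit algorithms. Over $T$ rounds, a player selects actions $a_t$ in a set $\cA \subseteq \re^d$ and sees only their losses $f_t(a_t) \in [-1,1]$. Each loss function $f_t(a) = \ip{\ell_t}{a} + \varepsilon_t(a)$ consists of a linear part and noise. The player aims for a small \textit{regret}
\[
R_T = \max_{a \in \cA} R_T(a), \qquad
R_T(a) = \E \sum_{t=1}^T \bigl( f_t(a_t) - f_t(a) \bigr).
\]

The attainable regret is logarithmic in $T$ for stochastic losses \citep{LS17} and of order $\sqrt{T}$ for adversarial ones \citep{BCK12}. A \textit{best-of-three-worlds} algorithm comes close to both rates without being told the environment, and it also tolerates corruption of stochastic losses \citep{LLWZZ21}. A second kind of adaptivity takes advantage of easy instances within one type of environment, such as slowly varying losses \citep{HK11,Ito21} or weak noise \citep{AMS07}.

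\citet{IT23} obtained both kinds of adaptivity with one algorithm. They extended \texttt{SCRiBLe} \citep{AHR08} by optimistic predictions, an adaptive learning rate, and a procedure called scaled-up sampling. Their analysis rests on ten lemmas, six of which are quoted from the literature. Throughout, we refer to the arXiv version of their paper.

\subsection{Contribution of this work}
We prove their main theorem from four short lemmas, without quoting any result on online learning or self-concordance. The parameters are listed in Table~\ref{table:parameters}.

\begin{theorem}[informal]
\label{thm:main}
Put $K = \vartheta \log T$. The algorithm of \citet{IT23} has all of the following guarantees. For noiseless adversarial losses, $R_T = O(d \sqrt{K \min\{T,Q,P\}} + dK)$. For non-negative losses, $R_T = O(d\sqrt{K L^*} + d^2 K)$. For stochastic losses with corruption level $C \geq 0$,
\[
R_T = O\left( \Bigl( \frac{d\sigma^2}{\Dm} + 1 \Bigr) dK
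+ d \sqrt{ \Bigl( \frac{\sigma^2}{\Dm} + 1 \Bigr) C K } \right).
\]
\end{theorem}

\begin{table}[t]
\caption{Parameters of the bounds.}
\label{table:parameters}
\centering
\begin{tabular}{ll}
\toprule
Symbol & Meaning \\
\midrule
$\vartheta \geq 1$ & parameter of the self-concordant barrier \\
$K$ & $\vartheta \log T$ \\
$L^*$ & loss of the best action, $\min_{a \in \cA} \E \sum_{t} f_t(a)$ \\
$Q$ & quadratic variation, $\min_{\bar\ell \in \re^d} \E \sum_t \| \ell_t - \bar\ell \|_2^2$ \\
$P$ & path-length, $\E \sum_{t<T} \| \ell_{t+1} - \ell_t \|_2$ \\
$C$, $\Dm$, $\sigma^2$ & corruption level, gap and noise level (Section~\ref{sec:setup}) \\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[t]
\caption{Ingredients of the two proofs. A dagger marks a lemma quoted without proof.}
\label{table:comparison}
\centering
\small
\begin{tabular}{lll}
\toprule
Step & \citet{IT23} & This work \\
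\midrule
Barrier & Lemmas 2$^\dagger$, 3$^\dagger$, 8$^\dagger$, 9$^\dagger$ & one-variable calculus (Lemma~\ref{lem:barrier}) \\
Regularized leader & Lemmas 1$^\dagger$, 4, 10, summation in Lemma 5 & one induction (Lemma~\ref{lem:invariant}) \\
Sampling & Lemma 7, unbiasedness in Lemma 5 & symmetry, Markov (Lemma~\ref{lem:sampling}) \\
Prediction & Lemma 6$^\dagger$ & expanding a square (Lemma~\ref{lem:prediction}) \\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
\label{rem:additive}
The formal statements, Theorems~\ref{thm:adv} and~\ref{thm:sto}, contain Theorems~2 and~3 of \citet{IT23}, with one necessary correction. Their informal theorem omits the additive terms of the adversarial bounds, and their Theorem~2 gives $dK$ for this term in the $L^*$ bound. Their argument ends with $R_T = O(d\sqrt{K(L^* + R_T)} + dK)$, which yields $d^2K$ instead. Proposition~\ref{prop:lower} shows that no algorithm attains $dK$ and that $d^2K$ is sharp on the unit ball. The two forms agree when $L^* \geq d^2K$.
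\end{remark}

Table~\ref{table:comparison} compares the two proofs. The savings come from three observations.

First, the algorithm is unchanged when a constant is added to the barrier $\psi$. If we arrange that $\min \psi = K$, each increase of the regularization weight $\beta_t$ pays for the error of that same round. The inequality
\[
\sum_{s<t} \ip{\hat\ell_s}{x_s - x} \leq \beta_t \psi(x)
\]
for the iterates $x_s$ and loss estimates $\hat\ell_s$ then passes directly from $t$ to $t+1$. This removes the stability--penalty decomposition, the auxiliary sequence of minimizers, the Newton-decrement argument for locating a minimizer, and the summation over learning rates.

Second, scaled-up sampling can be read as a way to round the ordinary \texttt{SCRiBLe} exploration point to an action. It discards the feedback on an event where the action says nothing about the sign of the exploration direction, so the discarded term has mean zero. A simpler rule, which we call \textit{paired sampling}, has the same property and needs neither a reference point nor a scaling factor. We treat both rules together. Paired sampling is a randomized relative of the variance-reduced estimator of \citet{DWZ23}.

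Third, $P \leq 2C$. The stochastic and corrupted bounds therefore follow from the path-length estimate once its noise term is bounded.

\subsection{Limitation of this work and future work}
We keep the outer plan of \citet{IT23}: bound the regret by the prediction errors, and then bound those errors. Lemmas~\ref{lem:barrier} and~\ref{lem:prediction} are classical and are proved here so that the argument is complete. Appendix~\ref{sec:related} gives the sources of these and other ideas.

The rates are not improved. They hold in expectation, and the logarithmic bound requires a unique optimal action. We do not know whether an equally short argument can remove that requirement or the factor $\vartheta$.

\section{Preliminary}
\subsection{Problem setup}
\label{sec:setup}
Let $T \geq 2$, and let $\ball$ be the Euclidean unit ball of $\re^d$. The action set $\cA \subseteq \ball$ is compact, and its convex hull $\cX$ has non-empty interior. We write $\E_t$ for the expectation given the history before round $t$. Given that history, the loss function $f_t : \cA \to [-1,1]$ is independent of the player's random choices in round $t$, and
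\[
f_t(a) = \ip{\ell_t}{a} + \varepsilon_t(a), \qquad \E_t [\varepsilon_t(a)] = \xi_t \qquad (a \in \cA).
\]
Here $\ell_t \in \ball$ and $\xi_t \in \re$ are determined by the history. The offset $\xi_t$ need not vanish.

\paragraph{Adversarial regime}
Nothing further is assumed.

\paragraph{Stochastic regime with adversarial corruption}
Fix $\ell^* \in \re^d$ and a minimizer $a^*$ of $\ip{\ell^*}{\cdot}$ on $\cA$. Define
\[
C = \E \sum_{t=1}^T \| \ell_t - \ell^* \|_2, \qquad
\Delta(x) = \ip{\ell^*}{x - a^*}, \qquad
\Dm = \inf_{a \in \cA \setminus \{a^*\}} \Delta(a).
\]
Let $\sigma_t$ be constants with $\E_t [\varepsilon_t(a)^2] \leq \sigma_t^2$ for all $a \in \cA$, and put $\sigma^2 = \max_t \sigma_t^2$. The purely stochastic regime has $C = 0$.

\subsection{Self-concordant barriers}
\begin{definition}
Let $\psi : \intX \to \re$ be a $C^3$ function with positive definite Hessian, and write $\|h\|_x = (h^\top \nabla^2 \psi(x) h)^{1/2}$. We call $\psi$ a \textit{$\vartheta$-self-concordant barrier} if it tends to infinity at the boundary of $\cX$ and, for all $x \in \intX$ and $h \in \re^d$,
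\begin{equation}
\label{eq:sc}
|D^3\psi(x)[h,h,h]| \leq 2 \|h\|_x^3, \qquad
\ip{\nabla\psi(x)}{h}^2 \leq \vartheta \|h\|_x^2 .
\end{equation}
\end{definition}

Fix such a barrier with $\vartheta \geq 1$, so that $K = \vartheta \log T \geq \log 2$. Appendix~\ref{sec:barrier} derives the following facts from~\eqref{eq:sc}.

\begin{lemma}
\label{lem:barrier}
Let $x, x' \in \intX$.
\begin{enumerate}
\item[(a)] If $\|h\|_x = 1$, then $x + h \in \cX$.
\item[(b)] If $0 \leq \gamma \leq 1/2$, then $\psi(x') \geq \psi(x) + \ip{\nabla\psi(x)}{x'-x} + \gamma \|x'-x\|_x - \gamma^2$.
\item[(c)] If $a \in \cX$, then $\psi(a + (x-a)/T) \leq \psi(x) + K$.
\end{enumerate}
\end{lemma}

\section{Algorithm}
\label{sec:algorithm}
Fix $\eta \in (0,1/4)$ and set $m_1 = 0$. Round $t$ has the following steps.

\paragraph{Leader $x_t$ and direction $u_t$}
Using the residuals $y_s$ and estimates $\hat\ell_s$ of earlier rounds, set
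\begin{equation}
\label{eq:leader}
\beta_t = 6d + 2d \sqrt{ \frac{1}{K} \sum_{s<t} y_s^2 }, \qquad
x_t = \mathop{\mathrm{arg\,min}}_{x \in \intX}
\Bigl\{ \Bigl\langle m_t + \sum_{s<t} \hat\ell_s, \, x \Bigr\rangle + \beta_t \psi(x) \Bigr\}.
\end{equation}
Let $H_t = \nabla^2\psi(x_t)$ have orthonormal eigenvectors $e_i$ and eigenvalues $\lambda_i$. Draw $u_t$ uniformly from $U_t = \{ \pm \lambda_i^{-1/2} e_i : 1 \leq i \leq d \}$. Then $\|u_t\|_{x_t} = 1$ and $\E_t[u_t u_t^\top] = H_t^{-1}/d$. By Lemma~\ref{lem:barrier}(a), $x_t + U_t \subseteq \cX$.

\paragraph{Action $a_t$ and flag $b_t$}
For each $x \in \cX$, let $q(x)$ be a distribution on $\cA$ with mean $x$. Any measurable choice is allowed, and it may depend on earlier rounds. The action $a_t$ and a flag $b_t \in \{0,1\}$ are produced by either of two rules.

\textit{Paired sampling.} Given $u_t$, draw $a_t \sim q(x_t + u_t)$ and $\tilde a_t \sim q(x_t - u_t)$ independently. Set $b_t = \mathbf{1}\{a_t \neq \tilde a_t\}$.

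\textit{Scaled-up sampling.} For $z \in \cA$, the sets $z + r(\cX - z)$ increase with $r$. Let $r_t(z) \in (0,1]$ be the least $r$ for which this set contains $x_t + U_t$. Before drawing $u_t$, choose $z_t \in \cA$ and put $r_t = r_t(z_t)$. Draw $b_t \sim \mathrm{Bernoulli}(r_t)$ independently of $u_t$, and then
\[
a_t \sim q \Bigl( z_t + \frac{b_t}{r_t} (x_t + u_t - z_t) \Bigr).
\]
For the gap-dependent bound only, \citet{IT23} require that, for some $\kappa \geq 1$,
\begin{equation}
\label{eq:kappa}
r_t \leq \kappa \, r_t(z) \qquad \text{for all } z \in \cA .
\end{equation}
With paired sampling there is no such requirement, and we put $\kappa = 1$.

\paragraph{Estimate $\hat\ell_t$ and prediction $m_{t+1}$}
Play $a_t$. With $\Pi$ denoting the Euclidean projection onto $\ball$, set
\begin{equation}
\label{eq:update}
y_t = b_t \bigl( f_t(a_t) - \ip{m_t}{a_t} \bigr), \qquad
\hat\ell_t = m_t + d \, y_t H_t u_t, \qquad
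m_{t+1} = \Pi( m_t + \eta y_t a_t ).
\end{equation}
Note that $|y_t| \leq 2$. With scaled-up sampling, this is exactly Algorithm~1 of \citet{IT23}. In their notation, $y_t^2 = g_t(m_t)$ and $H_t u_t = v_t \lambda_{i_t}^{1/2} e_{i_t}$.

\section{Analysis}
\subsection{Regret bounds for the algorithm}
Both theorems hold for either sampling rule. The implied constants depend only on $\eta$.

\begin{theorem}[Adversarial regime]
\label{thm:adv}
We have $R_T = O(d\sqrt{KT} + dK)$ and
\[
R_T = O\left( d \sqrt{ K \Bigl( \min\{Q,P\} + \E \sum_{t=1}^T \varepsilon_t(a_t)^2 \Bigr) } + dK \right).
\]
If all losses are non-negative, then also $R_T = O( d\sqrt{K L^*} + d^2 K )$.
\end{theorem}

\begin{theorem}[Corrupted stochastic regime]
\label{thm:sto}
We have $R_T = O\bigl( d \sqrt{ K (C + \sum_t \sigma_t^2) } + dK \bigr)$. Suppose in addition that $\Dm > 0$ and, in the case of scaled-up sampling, that \eqref{eq:kappa} holds. Then
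\[
R_T = O\left( \Bigl( \frac{\kappa d\sigma^2}{\Dm} + 1 \Bigr) dK
+ d \sqrt{ \Bigl( \frac{\kappa\sigma^2}{\Dm} + 1 \Bigr) C K } \right).
\]
\end{theorem}

The next result justifies Remark~\ref{rem:additive}. It is proved in Appendix~\ref{sec:lower} and is not used in the proofs of the theorems.

\begin{proposition}
\label{prop:lower}
Let $\cA = \ball$ and $d \geq 2$. For every algorithm there is a stochastic environment with losses in $\{0,1\}$ and $L^* = 0$ in which
\[
R_T \geq \frac{(d-1)^2}{8} \log \Bigl( 1 + \frac{T}{20 (d-1)^2} \Bigr).
\]
\end{proposition}

The standard barrier $-\log(1 - \|x\|_2^2)$ of the ball has $\vartheta = 1$, so this lower bound is $\Omega(d^2K)$ for $T \geq d^3$.

\subsection{Proofs}
Adding a constant to $\psi$ affects neither \eqref{eq:sc} nor the algorithm. Since $x_1$ minimizes $\psi$, we may therefore assume that
\[
\min \psi = \psi(x_1) = K .
\]

\begin{lemma}
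\label{lem:invariant}
For all $t \leq T+1$ and $x \in \intX$,
\[
F_t(x) := \beta_t \psi(x) - \sum_{s<t} \ip{\hat\ell_s}{x_s - x} \geq 0 .
\]
\end{lemma}

\begin{proof}
Clearly $F_1 \geq 0$. Assume that $F_t \geq 0$. The function $F_t - \beta_t\psi$ is affine, and $\nabla F_t(x_t) = -m_t$ by~\eqref{eq:leader}. Lemma~\ref{lem:barrier}(b) with $\gamma = d|y_t|/\beta_t \leq 1/3$ thus gives
\[
F_t(x) \geq F_t(x_t) - \ip{m_t}{x - x_t} + d |y_t| \, \|x - x_t\|_{x_t} - d^2 y_t^2 / \beta_t .
\]
By the Cauchy--Schwarz inequality, $\ip{\hat\ell_t - m_t}{x - x_t} \geq - d|y_t| \, \|x - x_t\|_{x_t}$. Put $\delta = \beta_{t+1} - \beta_t \geq 0$. Using $F_t(x_t) \geq 0$ and $\psi \geq K$, we obtain
\[
F_{t+1}(x) = F_t(x) + \ip{\hat\ell_t}{x - x_t} + \delta \psi(x) \geq \delta K - d^2 y_t^2 / \beta_t .
\]
The right-hand side is non-negative. Indeed, \eqref{eq:leader} gives $\delta \leq 2d|y_t|/\sqrt{K} \leq 12d$, and so
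\[
4 d^2 y_t^2 / K = (\beta_{t+1} - 6d)^2 - (\beta_t - 6d)^2 = \delta (2\beta_t + \delta - 12 d) \leq 2 \beta_t \delta . \qedhere
\]
\end{proof}

The sampling rule enters the analysis only through the next lemma.

\begin{lemma}
\label{lem:sampling}
We have $\E_t [a_t] = x_t$ and $\E_t [\hat\ell_t] = \ell_t$. Under the additional assumptions of Theorem~\ref{thm:sto}, we also have $\E_t [b_t] \leq 2\kappa \Delta(x_t) / \Dm$.
\end{lemma}

\begin{proof}
Both rules satisfy $\E_t[a_t \mid u_t] = x_t + u_t$, which gives $\E_t[a_t] = x_t$. Moreover, on the event $b_t = 0$, the pairs $(a_t,u_t)$ and $(a_t,-u_t)$ have the same law. For paired sampling, this holds because $(u_t, a_t, \tilde a_t)$ and $(-u_t, \tilde a_t, a_t)$ have the same law. For scaled-up sampling, on this event $u_t$ is still uniform and $a_t \sim q(z_t)$ is independent of it. With the affine function $\varphi(a) = \ip{\ell_t - m_t}{a} + \xi_t$, it follows that
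\[
\E_t[y_t u_t] = \E_t[b_t \varphi(a_t) u_t] = \E_t[\varphi(a_t) u_t]
= \E_t[\varphi(x_t + u_t) u_t] = \tfrac{1}{d} H_t^{-1} (\ell_t - m_t).
\]
Hence $\E_t[\hat\ell_t] = \ell_t$.

For the last claim, let $\tau(x)$ be the probability that a draw from $q(x)$ differs from $a^*$. Markov's inequality gives $\tau(x) \leq \Delta(x)/\Dm$. As $\Delta$ is affine,
\begin{equation}
\label{eq:markov}
\tau(x_t + u) + \tau(x_t - u) \leq p_t := 2\Delta(x_t)/\Dm \qquad (u \in U_t).
\end{equation}
In paired sampling, $b_t = 1$ requires one of the two draws to differ from $a^*$, so $\E_t[b_t] \leq p_t$. For scaled-up sampling, note that $x$, being the mean of $q(x)$, lies in $a^* + \tau(x)(\cX - a^*)$. Thus \eqref{eq:markov} gives $r_t(a^*) \leq p_t$, and \eqref{eq:kappa} gives $\E_t[b_t] = r_t \leq \kappa p_t$.
\end{proof}

These two lemmas bound the regret in terms of $S = \E \sum_{t=1}^T y_t^2$. Given $a \in \cA$, let $x = a + (x_1 - a)/T$. Then $\|x - a\|_2 \leq 2/T$, and $\psi(x) \leq 2K$ by Lemma~\ref{lem:barrier}(c). Lemmas~\ref{lem:sampling} and~\ref{lem:invariant} yield\footnote{All expectations are finite. By induction on $t$, the point $x_t$ stays in a fixed compact sublevel set of $\psi$, so $H_t$ and $\hat\ell_t$ are bounded.}
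\[
R_T(a) = \E \sum_{t=1}^T \ip{\ell_t}{x_t - a}
\leq 2 + \E \sum_{t=1}^T \ip{\hat\ell_t}{x_t - x}
\leq 2 + 2K \, \E[\beta_{T+1}] .
\]
By \eqref{eq:leader} and Jensen's inequality, $R_T \leq 4d\sqrt{KS} + 15 dK$. Consequently, for any $A, B \geq 0$,
\begin{equation}
\label{eq:key}
S \leq A + B R_T \quad \Longrightarrow \quad R_T \leq 8d\sqrt{KA} + 16 B d^2 K + 30 dK .
\end{equation}
This is trivial if $R_T < 0$, and otherwise follows from $4d\sqrt{KBR_T} \leq R_T/2 + 8Bd^2K$. It remains to bound $S$.

\begin{lemma}
\label{lem:prediction}
Let $w_1, \dots, w_T \in \ball$ and $\rho_t = b_t ( f_t(a_t) - \ip{w_t}{a_t} )$. Then
\[
\sum_{t=1}^T y_t^2 \leq 2 \sum_{t=1}^T \rho_t^2 + \frac{2}{\eta} + \frac{8}{\eta} \sum_{t<T} \| w_{t+1} - w_t \|_2 .
\]
\end{lemma}

\begin{proof}
Projection onto $\ball$ does not increase the distance to $w_t$, and $y_t \ip{a_t}{m_t - w_t} = y_t(\rho_t - y_t)$. Therefore
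\[
\|m_{t+1} - w_t\|_2^2 - \|m_t - w_t\|_2^2
\leq 2\eta y_t (\rho_t - y_t) + \eta^2 y_t^2
\leq \eta ( \rho_t^2 - y_t^2/2 ).
\]
Replacing $w_t$ by $w_{t+1}$ in the first square changes it by at most $4\|w_{t+1} - w_t\|_2$. Sum over $t$ and use $\|m_1 - w_1\|_2 \leq 1$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:adv}}
Since $|y_t| \leq 2$, we have $S \leq 4T$. Put $N = \E \sum_t b_t \varepsilon_t(a_t)^2$. The minimum defining $Q$ is attained at $\bar\ell = \frac1T \E \sum_t \ell_t \in \ball$. Three choices of $w_t$ in Lemma~\ref{lem:prediction} give
\begin{align}
w_t = \bar\ell : \qquad & S \leq 4Q + 4N + 2/\eta, \nonumber \\
w_t = \ell_t : \qquad & S \leq 2N + (2 + 8P)/\eta, \label{eq:path} \\
w_t = 0 : \qquad & S \leq 2(L^* + R_T) + 2/\eta \quad \text{if all losses are non-negative}. \nonumber
\end{align}
The last line uses $f_t(a_t)^2 \leq f_t(a_t)$. Apply \eqref{eq:key} to each of these four bounds on $S$. \qed

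\paragraph{Proof of Theorem~\ref{thm:sto}}
The triangle inequality gives $P \leq 2C$. As $f_t$ is conditionally independent of $(a_t,b_t)$, we have $N \leq \sum_t \sigma_t^2 \, \E[b_t]$. The first bound follows from \eqref{eq:path}, \eqref{eq:key} and $b_t \leq 1$. For the second, Lemma~\ref{lem:sampling} and the inequality $\Delta(x_t) \leq \ip{\ell_t}{x_t - a^*} + 2\|\ell_t - \ell^*\|_2$ give
\[
N \leq \frac{2\kappa\sigma^2}{\Dm} \, \E \sum_{t=1}^T \Delta(x_t)
\leq \frac{2\kappa\sigma^2}{\Dm} (R_T + 2C).
\]
By \eqref{eq:path}, we may apply \eqref{eq:key} with $B = 4\kappa\sigma^2/\Dm$ and $A = 2BC + (2 + 16C)/\eta$. \qed

\begin{remark}
\citet{IT23} leave open how to choose $z_t$ without searching all of $\cA$. Paired sampling avoids the question. One can also keep scaled-up sampling, take $q(x_t)$ finitely supported, and let $z_t$ be its most likely action. If $p_t < 1$, then $\tau(x_t) < 1/2$, so $z_t = a^*$ and $r_t \leq p_t$. If $p_t \geq 1$, then $r_t \leq p_t$ trivially. With this choice, Lemma~\ref{lem:sampling} and Theorem~\ref{thm:sto} hold with $\kappa = 1$, whether or not \eqref{eq:kappa} does.
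\end{remark}

\begin{thebibliography}{99}
\small

\bibitem[Abernethy et~al.(2008)]{AHR08}
J.~Abernethy, E.~Hazan, and A.~Rakhlin.
Competing in the dark: An efficient algorithm for bandit linear optimization. In \emph{COLT}, 2008.

\bibitem[Audibert et~al.(2007)]{AMS07}
J.-Y. Audibert, R.~Munos, and C.~Szepesv\'ari.
Tuning bandit algorithms in stochastic environments. In \emph{ALT}, 2007.

\bibitem[Bubeck and Slivkins(2012)]{BS12}
S.~Bubeck and A.~Slivkins.
The best of both worlds: Stochastic and adversarial bandits. In \emph{COLT}, 2012.

\bibitem[Bubeck et~al.(2012)]{BCK12}
S.~Bubeck, N.~Cesa-Bianchi, and S.~M. Kakade.
Towards minimax policies for online linear optimization with bandit feedback. In \emph{COLT}, 2012.

\bibitem[Cesa-Bianchi et~al.(1996)]{CLW96}
N.~Cesa-Bianchi, P.~M. Long, and M.~K. Warmuth.
Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. \emph{IEEE Transactions on Neural Networks}, 7, 1996.

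\bibitem[Dann et~al.(2023)]{DWZ23}
C.~Dann, C.-Y. Wei, and J.~Zimmert.
A blackbox approach to best of both worlds in bandits and beyond. In \emph{COLT}, 2023. arXiv:2302.09739.

\bibitem[de~Rooij et~al.(2014)]{REGK14}
S.~de~Rooij, T.~van Erven, P.~D. Gr\"unwald, and W.~M. Koolen.
Follow the leader if you can, hedge if you must. \emph{JMLR}, 15, 2014.

\bibitem[Gill and Levit(1995)]{GL95}
R.~D. Gill and B.~Y. Levit.
Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem[Hazan and Kale(2011)]{HK11}
E.~Hazan and S.~Kale.
Better algorithms for benign bandits. \emph{JMLR}, 12, 2011.

\bibitem[Herbster and Warmuth(2001)]{HW01}
M.~Herbster and M.~K. Warmuth.
Tracking the best linear predictor. \emph{JMLR}, 1, 2001.

\bibitem[Ito(2021)]{Ito21}
S.~Ito.
Hybrid regret bounds for combinatorial semi-bandits and adversarial linear bandits. In \emph{NeurIPS}, 2021.

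\bibitem[Ito and Takemura(2023a)]{IT23}
S.~Ito and K.~Takemura.
Best-of-three-worlds linear bandit algorithm with variance-adaptive regret bounds. arXiv:2302.12370, February 2023. Conference version in \emph{COLT}, PMLR 195:2653--2677, 2023.

\bibitem[Ito and Takemura(2023b)]{IT23b}
S.~Ito and K.~Takemura.
An exploration-by-optimization approach to best of both worlds in linear bandits. In \emph{NeurIPS}, 2023.

\bibitem[Ito et~al.(2024)]{ITH24}
S.~Ito, T.~Tsuchiya, and J.~Honda.
Adaptive learning rate for follow-the-regularized-leader: Competitive analysis and best-of-both-worlds. arXiv:2403.00715, 2024.

\bibitem[Kalai and Vempala(2005)]{KV05}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71, 2005.

\bibitem[Kong et~al.(2023)]{KZL23}
F.~Kong, C.~Zhao, and S.~Li.
Best-of-three-worlds analysis for linear bandits with follow-the-regularized-leader algorithm. In \emph{COLT}, 2023. arXiv:2303.06825.

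\bibitem[Lattimore and Szepesv\'ari(2017)]{LS17}
T.~Lattimore and C.~Szepesv\'ari.
The end of optimism? An asymptotic analysis of finite-armed linear bandits. In \emph{AISTATS}, 2017.

\bibitem[Lee et~al.(2021)]{LLWZZ21}
C.-W. Lee, H.~Luo, C.-Y. Wei, M.~Zhang, and X.~Zhang.
Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. In \emph{ICML}, 2021.

\bibitem[Lumbreras and Tomamichel(2024)]{LT24}
J.~Lumbreras and M.~Tomamichel.
Linear bandits with polylogarithmic minimax regret. arXiv:2402.12042, 2024.

\bibitem[Lumbreras et~al.(2024)]{LTT24}
J.~Lumbreras, M.~Terekhov, and M.~Tomamichel.
Learning pure quantum states (almost) without regret. Preprint, 2024.

\bibitem[Nesterov(2004)]{Nes04}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Nesterov and Nemirovskii(1994)]{NN94}
Y.~Nesterov and A.~Nemirovskii.
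\emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem[Orabona and P\'al(2018)]{OP18}
F.~Orabona and D.~P\'al.
Scale-free online learning. \emph{Theoretical Computer Science}, 716, 2018.

\bibitem[Rakhlin and Sridharan(2013)]{RS13}
A.~Rakhlin and K.~Sridharan.
Online learning with predictable sequences. In \emph{COLT}, 2013.

\bibitem[Wei and Luo(2018)]{WL18}
C.-Y. Wei and H.~Luo.
More adaptive algorithms for adversarial bandits. In \emph{COLT}, 2018.

\bibitem[Zimmert and Seldin(2021)]{ZS21}
J.~Zimmert and Y.~Seldin.
Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{JMLR}, 22, 2021.

\end{thebibliography}

\appendix

\section{Related Work}
\label{sec:related}

\paragraph{Best-of-Both-Worlds Linear Bandits}
Simultaneous stochastic and adversarial guarantees for bandits go back to \citet{BS12}. Apart from \citet{IT23}, the closest work is the concurrent VR-SCRiBLe algorithm of \citet[Theorem~3]{DWZ23}. It also represents two opposite exploration points by distributions over actions, and it uses their probabilities to reweight the estimator. Paired sampling replaces this weight by an equality test on two draws. Dann et al.\ treat the predictions as given. They remark that path-length and variance bounds can be obtained by learning them, but leave out the details.

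The reductions of \citet{DWZ23} and the algorithms of \citet{KZL23} and \citet{IT23b} have a better worst-case dependence on $d$. Those bounds do not shrink with $Q$, $P$ or $\sigma^2$, so they do not imply Theorem~\ref{thm:main}.

\paragraph{Proof Techniques}
The basic estimator is due to \citet{AHR08}, and its optimistic form to \citet{RS13}. Lemma~\ref{lem:barrier} collects textbook facts \citep{NN94,Nes04}. The induction in Lemma~\ref{lem:invariant} descends from the be-the-leader argument of \citet{KV05}. Matching the growth of the regularization weight to the error of each round is the principle behind AdaHedge and its successors \citep{REGK14,OP18,ITH24}. Shifting the barrier lets us use that principle inside the induction. Lemma~\ref{lem:prediction} is the usual analysis of gradient descent for the square loss \citep{CLW96,HW01}, which \citet{Ito21} used for hybrid bandit bounds. Implication~\eqref{eq:key} is the self-bounding technique \citep{WL18,ZS21}. The bound $r_t(a^*) \leq p_t$ is a probabilistic form of Lemma~7 of \citet{IT23}.

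\paragraph{Vanishing Noise}
In Proposition~\ref{prop:lower}, the noise vanishes at the optimal action. \citet{LT24} study models of this kind, and \citet{LTT24} prove a logarithmic lower bound for a quantum analogue.

\section{Proof of Lemma~\ref{lem:barrier}}
\label{sec:barrier}
Let $\|h\|_x = 1$, let $x + s_0 h$ with $s_0 > 0$ lie on the boundary of $\cX$, and put $\phi(s) = \psi(x + sh)$ for $0 \leq s < s_0$. The first inequality in \eqref{eq:sc} says that $(\phi'')^{-1/2}$ has derivative in $[-1,1]$. Since $\phi''(0) = 1$,
\[
1 - s \leq \phi''(s)^{-1/2} \leq 1 + s .
\]

(a) If $s_0 < 1$, the left inequality makes $\phi''$, and hence $\phi$, bounded on $[0,s_0)$. This is impossible for a barrier.

(b) Integrating $\phi''(s) \geq (1+s)^{-2}$ gives
\[
\phi'(s) - \phi'(0) \geq \frac{s}{1+s} \geq \min\{\gamma, s/2\} = \gamma - (\gamma - s/2)_+ .
\]
Take $h$ in the direction of $x' - x$, integrate over $0 \leq s \leq \|x'-x\|_x$, and use $\int_0^\infty (\gamma - s/2)_+ \, ds = \gamma^2$.

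(c) The second inequality in \eqref{eq:sc} says that the positive function $g = e^{-\psi/\vartheta}$ is concave. Hence $g(a + (x-a)/T) \geq g(x)/T$ for interior $a$, and by continuity for all $a \in \cX$. Take logarithms. \qed

\section{Proof of Proposition~\ref{prop:lower}}
\label{sec:lower}
We use the van Trees inequality \citep{GL95} in the following form. Let $w$ have a $C^1$ density $\nu$ on a cube in $\re^n$, vanishing on the boundary. Let an observation take finitely many values, with probabilities that are $C^1$ in $w$ and with Fisher information matrix $I(w)$. Then every estimator $\hat w$ satisfies
\[
\E \| \hat w - w \|_2^2 \geq \frac{n^2}{\E [\mathrm{tr}\, I(w)] + \int \|\nabla\nu\|_2^2 / \nu} .
\]

Put $n = d-1$. Draw $w$ from the density $\nu(w) \propto \prod_{i=1}^n \cos^2(\pi \sqrt{n}\, w_i)$ on the cube $\|w\|_\infty \leq 1/(2\sqrt{n})$. Then $\|w\|_2 \leq 1/2$ and $\int \|\nabla\nu\|_2^2/\nu = 4\pi^2 n^2 \leq 40 n^2$. Define
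\[
v = \Bigl( w, \sqrt{1 - \|w\|_2^2} \Bigr), \qquad
\mu(a) = \frac{1 - \ip{v}{a}}{2}, \qquad
f_t(a) = \mathbf{1}\{ \omega_t < \mu(a) \},
\]
where the $\omega_t$ are independent and uniform on $[0,1]$. For each $w$, this is a stochastic environment with $\ell_t = -v/2$ and $\xi_t = 1/2$. Since $f_t(v) = 0$, we have $L^* = 0$ and $R_T = \E \sum_t \mu(a_t)$. It suffices to bound the average of $R_T$ over $w$. By conditioning on the random seed of the algorithm, we may take the algorithm to be deterministic.

The Jacobian $J = \partial v/\partial w$ satisfies $J^\top v = 0$ and $\|J\|_{\mathrm{op}}^2 = 1/(1 - \|w\|_2^2) \leq 2$. The Fisher information of one observation at $a \in \ball$ therefore has trace
\[
\frac{\| \nabla_w \mu(a) \|_2^2}{\mu(a)(1 - \mu(a))}
= \frac{\| J^\top (a - \ip{v}{a} v) \|_2^2}{1 - \ip{v}{a}^2} \leq 2 .
\]
The algorithm can reach only finitely many actions, so the denominators are non-zero for almost every $w$. The scores of successive rounds are martingale differences. Hence the information in the first $t-1$ observations has trace at most $2(t-1)$.

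Now regard the first $n$ coordinates of $a_t$ as an estimator of $w$. Since $\mu(a) \geq \|a - v\|_2^2/4$ on $\ball$, the van Trees inequality gives
\[
\E \sum_{t=1}^T \mu(a_t)
\geq \sum_{t=1}^T \frac{n^2}{8 (t - 1 + 20 n^2)}
\geq \frac{n^2}{8} \log \Bigl( 1 + \frac{T}{20 n^2} \Bigr).
\]
Some $w$ has regret at least this average. \qed

\end{document}
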